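# When Can a Linear Bandit Survive Every Sublinear Poisoning Budget?

Claude

*Autonomous unpublished manuscript*

## Abstract

Known defenses against an attacker who modifies rewards after seeing the action need trusted data, or give up regret on clean data. We show that linear bandits can avoid both costs when the attacker does not know the parameter in advance. On every ellipsoid around the origin and every $\ell_p$ ball with $1<p<\infty$, a deterministic, public homogeneity test protects any no-regret algorithm. It catches every attack of cost $o(T)$ before the attack causes linear regret, with probability tending to one over the parameter and the noise. Consequently, for any prescribed budget $o(T)$, one learner has clean regret $\tilde O(\sqrt T)$ with high probability and sublinear regret under attack. Among strictly convex semialgebraic action sets, we characterize exactly when this is possible: no hyperplane through the origin may contain the optimal action for an open set of parameters. On positively curved sets we also determine the cost of a stealthy attack. It is $\Theta(T/\sqrt n)$, where $n$ (up to roughly $\sqrt T$) is the amount of data the attacker held before the game.

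## 1 Introduction

In a reward poisoning attack, an adversary changes the rewards that a bandit algorithm observes. A total change of $o(T)$ over $T$ rounds is typically enough to cause linear regret (Jun et al., 2018; Liu and Shroff, 2019). A linear bandit algorithm can be tuned to tolerate a budget $\bar C$, but its regret bound then grows with $\bar C$ even when nobody attacks. On worst-case action sets such a loss is unavoidable (He et al., 2022).

Wang, Wang and Wang (2024) proposed to detect attacks instead. They showed that a homogeneity test catches the standard attacks on UCB1 and $\epsilon$-greedy, and that no stealthy attack on these algorithms succeeds if the first observed reward is large. They also constructed algorithms that their test fails to protect.

The attacker, however, can lower the first reward too. If it subtracts a constant from every non-target reward, the learner sees an ordinary bandit instance and no test can object. This leaves open whether detection can ever stop all cheap attacks without trusted data.

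We show that it can in linear bandits, and we identify when. Suppose the attacker makes the true parameter $\theta$ look like $y$, so that the learner plays the action $x(y)$ that is optimal for $y$. The lie is cheap only if
$$\langle x(y),\theta-y\rangle=0. \tag{1}$$
On a polytope, a constant shift solves (1) for an open set of parameters. On a curved set, the attacker must keep correcting $y$ as it learns $\theta$.

Our learner measures $d-1$ directions very accurately while leaving the last one uncertain. For a suitable last direction, this fixes the component of $y$ that matters in (1) before the attacker knows the component of $\theta$ that matters. The learner does not know which direction is suitable, so it tries a dense set of them at many scales.

Our contributions are as follows.

- We give a detection method that protects an arbitrary no-regret algorithm against all sublinear-cost attacks, targeted or not. Its regret overhead may grow arbitrarily slowly (Theorem 1).
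- For strictly convex tame action sets, we prove that three properties are equivalent: cheap attacks are detectable, any sublinear budget can be survived at a fixed clean regret rate, and the set has no *crease* (Theorem 4). Thus an adaptive attacker can remain stealthy only where a constant shift already works.
- On positively curved sets, we give matching bounds on the cost of stealth (Theorem 3) and a guarantee for expected regret (Theorem 5).

## 2 Related Work

On the attack side, Liu and Shroff (2019) used constant reward shifts, and Garcelon et al. (2020) noted that some attacks are hard to detect without prior knowledge. Wang, Xu and Wang (2022) characterized attackable finite-armed linear bandits, and Aguilar Escamilla et al. (2026) treated linear MDPs. Equation (1) is the null-space condition of Wang, Xu and Wang, and the attacks in Section 5 are versions of their null-space attack. They also showed that an attacker can learn $\theta$ while attacking LinUCB. That learning step is what our test detects.

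On the defense side, Bogunovic et al. (2021) and He et al. (2022) studied corrupted linear bandits. The latter obtain regret $\tilde O(d\sqrt T+d\bar C)$ when tuned to a budget $\bar C$. They also show that, in the worst case, a budget of the order of the clean regret forces linear regret. The recent bounds of Di and Gu (2026) likewise use a known budget. Rangi et al. (2022) escape the trade-off in multi-armed bandits through verified rewards. We escape it through curvature and the attacker's initial ignorance.

The closest work is Wang, Wang and Wang (2024). From them we take the notion of stealth and the idea of checking that successive confidence sets share a point. Khojasteh et al. (2018) exploit an attacker's need to learn in control systems, with a defender who knows the system better than the attacker does. Here the attacker sees everything the learner sees, as well as the true rewards. The underlying principle, that processing data cannot add information about a parameter, is classical (Blackwell, 1953).

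## 3 Preliminaries

The action set $\mathcal A\subset\mathbb R^d$, $d\ge2$, is a convex body with the origin in its interior. After rescaling, it contains the unit ball. Define
$$D=\max_{a\in\mathcal A}|a|,\qquad h(y)=\max_{a\in\mathcal A}\langle a,y\rangle,\qquad \Theta=\{\theta:\tfrac12\le h(\theta)\le1\}.$$
Note that $|\theta|\le1$ on $\Theta$.

In round $t$ the learner plays $a_t\in\mathcal A$. The environment generates $r_t^0=\langle a_t,\theta\rangle+\eta_t$ with independent $\eta_t\sim N(0,1)$, and the learner observes $r_t=r_t^0-\alpha_t$. The attack cost and the regret are
$$C(t)=\sum_{u\le t}|\alpha_u|,\qquad R_t=\sum_{u\le t}\big(h(\theta)-\langle a_u,\theta\rangle\big).$$
Each round contributes at most $2D$ to the regret.

**The attacker.** The attacker knows $T$, the learner's code and the learner's coins. It chooses $\alpha_t$ by any randomized rule after seeing all actions and true rewards, including the current ones. It also holds a *hint* $S\sim N(\theta,I/n)$, which represents $n$ earlier samples per coordinate. The integer $n$ is known to the learner. We take $n=1$ except in Lemma 3, Corollary 1 and Theorem 3.

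An attacker designed for one particular $\theta$ can succeed there. We therefore measure success under $\mathbb P$, which draws $\theta$ uniformly from $\Theta$. Another bounded density would only change constants. Guarantees without an attack hold for every $\theta\in\Theta$.

**The learner.** The learner may raise an alarm. Let $\tau$ be the round of the alarm, with $\tau=T$ if there is none. A learner is *$(\delta,\bar R)$-valid* if, for every $\theta\in\Theta$ and without an attack, with probability at least $1-\delta$ it raises no alarm and has $R_T\le\bar R$. For example, OFUL is valid with $\bar R=\tilde O(\sqrt T)$, even for $\delta=1/T$ (Abbasi-Yadkori et al., 2011).

**Geometry.** If $\mathcal A$ is strictly convex, each $y\ne0$ has a unique optimal action $x(y)=\nabla h(y)$, which is continuous in $y$. We use two regularity classes.

- $\mathcal A$ is *round* if $h$ is $C^2$ away from $0$ and $\nabla^2h(y)$ has kernel $\mathbb Ry$. Ellipsoids are round.
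- $\mathcal A$ is *tame* if it is definable in an o-minimal expansion of the real field. This includes all semialgebraic bodies and all $\ell_p$ balls.

**Definition 1.** $\mathcal A$ is *creased* if there are a vector $v\neq0$ and a nonempty open set of parameters whose optimal actions all lie in $v^\perp$.

Every polytope is creased, because a vertex is the unique optimum for an open set of parameters. So is a lens, the intersection of two balls, whose rim lies in a hyperplane through the origin.

A strictly convex body with a unique normal at each boundary point is not creased. Indeed, $x$ then maps the unit sphere homeomorphically onto $\partial\mathcal A$, and no open piece of $\partial\mathcal A$ lies in a hyperplane through an interior point.

## 4 Detection Method

Throughout this section $\mathcal A$ is strictly convex. Put $b=4\sqrt d$.

A *type* is a pair $(\nu,\lambda)$ consisting of a unit vector and a positive integer. The method runs *stages* $k=1,2,\dots$, each with a type and a size $n_k$. A stage of type $(\nu,\lambda)$ completes $\nu$ to an orthonormal basis. It pulls $\nu$ exactly $n_k$ times and every other basis vector $\lambda^2n_k$ times. The sizes follow the rule
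$$n_1=n,\qquad n_{k+1}=4\lambda^2n_k. \tag{2}$$
Let $\hat y_k$ be the vector whose coordinates in this basis are the average observed rewards of the stage. Stage $k$ *agrees* with $y$ if
$$(\hat y_k-y)^\top V_k(\hat y_k-y)\le b^2,\qquad V_k=n_k\big(\nu\nu^\top+\lambda^2(I-\nu\nu^\top)\big).$$

**Detection Method.** Fix a dense sequence $\nu_1,\nu_2,\dots$ in the unit sphere, and call $(\nu_i,2^i)$ type $i$. The inputs are a $(\delta,\bar R)$-valid base algorithm and an integer $1\le L\le\sqrt T$.

1. Run as many stages as fit in $L$ rounds. Stage $k$ has type $i$ when $2^{i-1}$ is the largest power of two dividing $k$.
2. Pull each standard basis vector $L$ times, and let $\bar y$ be the vector of average rewards.
3. Find $y\in\Theta$ with $|y-\bar y|\le\beta$ such that, for all $i$ and $j$, at most $j/8+i+\log_2(1/\delta)$ of the first $j$ stages of type $i$ disagree with $y$. Raise the alarm if there is no such $y$. Otherwise select the lexicographically smallest one.
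4. Run the base algorithm. Raise the alarm as soon as $|\sum_u(a_u-x(y))|>\rho T$ or $|\sum_u(r_u-h(y))|>\rho T$, where the sums are over the rounds of this step.

The tolerances are
$$\beta=\frac{\sqrt d+\sqrt{2\log(1/\delta)}}{\sqrt L},\qquad \rho=\omega\Big(\frac{\bar R}T\Big)+\omega_x(2\beta)+\frac{\bar R}T+2D\beta+\sqrt{\frac{2\log(2/\delta)}T}.$$
Here $\omega_x$ is the modulus of continuity of $x$ on $\Theta$, and
$$\omega(e)=\sup\{|a-x(\theta)|:\ \theta\in\Theta,\ a\in\mathcal A,\ h(\theta)-\langle a,\theta\rangle\le e\}.$$
Both moduli tend to zero with their argument.

We first bound the type-I error.

**Lemma 1.** *The detection method is $(4\delta,\ \bar R+2D(d+1)L)$-valid.*

For the type-II error, define
$$\Phi(y,\theta)=\langle x(y),\theta-y\rangle,\qquad \Delta(y,\theta)=h(\theta)-\langle x(y),\theta\rangle.$$
The next lemma says that a cheap and harmful attack must approximately solve (1).

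**Lemma 2.** *Suppose $\rho+2D((d+1)L+1)/T\le\gamma/2$. Outside an event of probability at most $T^{-1/2}$, if $R_\tau\ge\gamma T$ and $C(\tau)\le\bar C$, then Step 3 selects a vector $y$ with*
$$\Delta(y,\theta)\ge\frac\gamma2,\qquad|\Phi(y,\theta)|\le\frac{4D}\gamma\Big(2\rho+\frac{\bar C}T+T^{-1/4}\Big).$$

We now show that a large family of equations $G(y,\theta)=0$ cannot be solved stealthily. Let $U\subset\mathbb R^{2d}$ be an open ball, let $G\in C^1(U)$, and put $\kappa=1/(112b)$. A type $(\nu,\lambda)$ *exposes* $G$ on $U$ if, throughout $U$,
$$\langle\nabla_\theta G,\nu\rangle\ge1,\qquad|\langle\nabla_yG,\nu\rangle|\le\kappa,\qquad|\nabla G|\le\kappa\lambda. \tag{3}$$
In words, moving $\theta$ along $\nu$ changes $G$, and moving $y$ along $\nu$ can hardly compensate. Let $U'$ be the concentric open ball of half the radius.

**Lemma 3.** *Take any $b\ge4\sqrt d$ and any deterministic sequence of stages obeying (2). Fix $j$ stages of a type that exposes $G$ on $U$, each of size at most $(112s)^{-2}$. For every attacker, every $\ell\ge0$ and every random vector $y$,*
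$$\mathbb P\Big((y,\theta)\in U',\ |G(y,\theta)|\le s,\ \text{at most }\tfrac j8+\ell\text{ of these stages disagree with }y\Big)\le A\,2^{\ell-j/2}.$$
*The constant $A$ depends only on $\mathcal A$, $b$ and the radius of $U$.*

Step 1 uses every type with positive frequency, which gives a polynomial bound.

**Corollary 1.** *Let $G$ be $C^1$ near a point $z$, and suppose $\nabla_\theta G(z)\notin\mathbb R\,\nabla_yG(z)$. There are an open neighborhood $U'$ of $z$ and constants $A,c>0$ such that, for all $s,n,L$ and every attacker,*
$$\mathbb P\big(\text{Step 3 selects }y,\ (y,\theta)\in U',\ |G(y,\theta)|\le s\big)\le A\big(\sqrt n\,(s+L^{-1/2})\big)^c.$$

We cannot always take $G=\Phi$. The attacker may aim at points where $\Phi$ is not differentiable, or where its two gradients are parallel. The next lemma shows that, without a crease, staying on such points forces the attacker to solve another equation to which Corollary 1 applies.

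**Lemma 4.** *Let $\mathcal A$ be strictly convex, tame and not creased. Then*
$$Z=\{(y,\theta):y\ne0,\ y\ne\theta,\ \Phi(y,\theta)=0\}$$
*is a finite union of sets $W$ with the following property. Near each $z\in W$ there is a $C^1$ function $G$ that vanishes on $W$ and satisfies $\nabla_\theta G(z)\notin\mathbb R\,\nabla_yG(z)$. For round $\mathcal A$, tame or not, this holds with $W=Z$ and $G=\Phi$.*

**Theorem 1.** *Let $\mathcal A$ be round, or strictly convex, tame and not creased. Fix $\delta$, and run the detection method with any base algorithm having $\bar R=o(T)$ and with any $L\to\infty$. Then for every $\gamma>0$ and every $\bar C=o(T)$,*
$$\sup_{\text{attackers}}\mathbb P\big(R_\tau\ge\gamma T,\ C(\tau)\le\bar C\big)\longrightarrow0. \tag{4}$$

The method knows neither $\gamma$ nor $\bar C$. The base algorithm needs no robustness of its own. It may even contain triggers of the kind constructed by Wang, Wang and Wang (2024).

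## 5 Stealthy Attacks

### 5.1 Stealthy Attacks on Creased Action Sets

A crease defeats every learner and every detector.

**Theorem 2.** *Let $\mathcal A$ be creased and let $\bar R=o(T)$. There are a vector $v$, a nonempty open set $O\subset\Theta$ and a budget $\bar C=o(T)$ such that the following holds for large $T$. Against every $(\delta,\bar R)$-valid learner and for every $\theta\in O$, with probability at least $1-\delta$ the attack $\alpha_t=\langle a_t,v\rangle$ raises no alarm, costs at most $\bar C$, and causes $R_T\ge T/4$.*

*Proof.* The open set in Definition 1 may be taken to be a cone. Choose $y_0$ in it with $h(y_0)=0.6$, and scale $v$ so that $h(y_0+v)=0.9$. Choose a closed ball $B$ around $y_0$, inside the cone, on which $h(y)\in[0.5,0.62]$ and $h(y+v)\in[0.88,1]$. Let $O$ be the interior of $B+v$.

If $\theta=y+v$ with $y\in B$, the learner sees exactly an unattacked run with parameter $y$. With probability at least $1-\delta$, it therefore raises no alarm and has regret at most $\bar R$ with respect to $y$.

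On the compact set $\mathcal A\times B$, the gap $h(y)-\langle a,y\rangle$ vanishes only where $\langle a,v\rangle=0$. So for each $e>0$ there is a constant $A_e$ with
$$|\langle a,v\rangle|\le e+A_e\big(h(y)-\langle a,y\rangle\big).$$
The cost is thus at most $\bar C=\inf_e(eT+A_e\bar R)=o(T)$. Finally,
$$R_T\ge T\big(h(\theta)-h(y)\big)-C(T)\ge0.26\,T-C(T). \tag{5}$$
∎

### 5.2 The Cost of Stealth on Round Action Sets

**Theorem 3.** *Let $\mathcal A$ be round, and fix $\delta$ and $\gamma$. There are constants $A,c>0$ and a nonempty open set $O\subset\Theta$ such that:*

1. *For all $T,n,L,\bar R,\bar C$ and every attacker, the detection method satisfies*
$$\mathbb P\big(R_\tau\ge\gamma T,\ C(\tau)\le\bar C\big)\le A\Big[\sqrt n\Big(\frac{\bar C}T+\sqrt{\frac{\bar R}T}+\frac1{\sqrt L}\Big)\Big]^c.$$
2. *Suppose $n^{-1/2}+\sqrt{\bar R/T}\le c$. Then one attacker achieves the following against every $(\delta,\bar R)$-valid learner and every $\theta\in O$. With probability at least $1-2\delta$, there is no alarm, $R_T\ge T/4$, and $C(T)\le A(T/\sqrt n+\sqrt{T\bar R})$.*

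Take $\bar R=\tilde O(\sqrt T)$ and $L=\lfloor\sqrt T\rfloor$. For $n$ between a large constant and $\sqrt T/\operatorname{polylog}T$, the budget needed for stealthy success with constant probability is then $\Theta(T/\sqrt n)$. This rate is set entirely by the data held before the game.

An attacker who knows $\theta$ needs only $\tilde O(T^{3/4})$, so some ignorance is necessary for our positive results.

Part 1 also applies to finitely many arms. Let the arms be an $e$-net of the unit sphere together with the actions of Steps 1 and 2, and set $L=\lceil e^{-2}\rceil$. Relative to the unit ball, a no-regret algorithm on these arms has $\bar R=O(e^2)T+o(T)$. Every attack of cost $o(T)$ then succeeds stealthily with probability $O(e^c)$ for large $T$.

### 5.3 Learning after an Alarm

The bound (4) controls the regret incurred before the alarm. The learner can therefore postpone expensive exploration until an attack is evident. This gives our main result.

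**Theorem 4.** *Let $\mathcal A$ be strictly convex and tame, and fix $\delta\in(0,1)$. The following are equivalent.*

1. *$\mathcal A$ is not creased.*
2. *For some $\bar R=o(T)$, there is a $(\delta,\bar R)$-valid learner that satisfies (4) for all $\gamma>0$ and all $\bar C=o(T)$.*
3. *There is $\bar R=o(T)$ such that, for every $\bar C=o(T)$, some $(\delta,\bar R)$-valid learner has $\mathbb E R_T=o(T)$ uniformly over attacks with $C(T)\le\bar C$.*

*When these hold, $\bar R$ can be the sublinear regret bound of any base algorithm at confidence $1-\delta/4$, plus a term tending to infinity arbitrarily slowly. In particular, $\bar R=\tilde O(\sqrt T)$ is possible.*

On the unit ball, for example, a learner can have clean regret $\tilde O(\sqrt T)$ with probability $1-\delta$ and survive a budget of $T/\log\log T$. For polynomial budgets, the clean guarantee also holds in expectation.

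**Theorem 5.** *Let $\mathcal A$ be round and let $\varepsilon>0$. There is a learner whose expected regret without an attack is $\tilde O(\sqrt T)$ for every $\theta\in\Theta$, and which has $\mathbb ER_T=o(T)$ uniformly over attacks with $C(T)\le T^{1-\varepsilon}$.*

## 6 Conclusion

On strictly convex tame action sets, a homogeneity test protects every no-regret algorithm unless the set has a crease. If it has one, a constant shift defeats every test.

Our results assume Gaussian noise and an optimal reward bounded away from zero. The exponent $c$ from our proof is very small, so we make no claim about practical horizons. Improving it, and treating uncreased bodies with flat faces, remain open.

## Appendix A: Definitions and Prerequisites

**Gaussian bounds.** If $\zeta\sim N(0,I_d)$, then $\Pr(|\zeta|>4\sqrt d)\le1/16$ and $\Pr(|\zeta|>\sqrt d+u)\le e^{-u^2/2}$. The largest absolute partial sum of at most $T$ independent standard Gaussians exceeds $u$ with probability at most $\min\{T/u^2,\,2e^{-u^2/(2T)}\}$.

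**Tame sets** (van den Dries, 1998, Chapters 4 and 7). Sets described by first-order formulas in definable sets are definable. The domain of a definable map has a finite partition into definable embedded $C^2$ submanifolds, on each of which the map is $C^2$. A definable subset of such a manifold with empty relative interior has smaller dimension.

**The moduli.** For strictly convex $\mathcal A$, compactness gives $\omega(e)\to0$ and $\omega_x(e)\to0$ as $e\to0$.

For round $\mathcal A$, the map $x$ is Lipschitz on $\Theta$, so $\omega_x(e)=O(e)$. Moreover, for unit $u$ and small $t>0$,
$$\langle a,\theta+tu\rangle\le h(\theta+tu)\le h(\theta)+t\langle x(\theta),u\rangle+O(t^2).$$
An action with gap at most $e$ therefore satisfies $t|a-x(\theta)|\le e+O(t^2)$. Taking $t=\sqrt e$ for small $e$, and using $\omega\le 2D$ otherwise, gives $\omega(e)=O(\sqrt e)$.

**A compactness fact.** Define
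$$Z_\gamma=\{(y,\theta)\in\Theta^2:\Phi=0,\ \Delta\ge\gamma/2\}.$$
This is a compact subset of $Z$, since $\Delta(\theta,\theta)=0$. Every open set containing $Z_\gamma$ contains all points of $\Theta^2$ with $\Delta\ge\gamma/2$ and $|\Phi|$ sufficiently small.

## Appendix B: Details of the Proofs

### B.1 Proof of Lemma 1

Without an attack, the stages disagree with $\theta$ independently, each with probability at most $1/16$. Let $X_j$ count the disagreements among the first $j$ stages of type $i$. Since $17/16\le2^{1/8}$, the process $2^{X_j-j/8}$ is a supermartingale. By Ville's inequality, it exceeds $2^i/\delta$ with probability at most $2^{-i}\delta$. Summing over $i$, the vector $\theta$ meets all counting conditions of Step 3 with probability at least $1-\delta$.

Three further events each fail with probability at most $\delta$:

- $|\bar y-\theta|\le\beta$;
- the base algorithm meets its guarantee;
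- all partial noise sums in Step 4 are at most $\sqrt{2T\log(2/\delta)}$ in absolute value.

Suppose all four events hold. Then Step 3 selects some $y$, and $|y-\theta|\le2\beta$.

At any time in Step 4, the point $x(\theta)+T^{-1}\sum_u(a_u-x(\theta))$ lies in $\mathcal A$ and has gap at most $\bar R/T$. Hence
$$\Big|\sum_u(a_u-x(y))\Big|\le T\omega(\bar R/T)+T\omega_x(2\beta)\le\rho T.$$
Since $h$ is $D$-Lipschitz, we also have
$$\Big|\sum_u(r_u-h(y))\Big|\le\sqrt{2T\log(2/\delta)}+\bar R+2D\beta T\le\rho T.$$
So there is no alarm. Steps 1 and 2 last at most $(d+1)L$ rounds, which gives the regret bound. ∎

### B.2 Proof of Lemma 2

Steps 1 and 2 contribute less than $\gamma T$ to the regret, so $R_\tau\ge\gamma T$ implies that Step 3 selects some $y$. Let $t$ be the number of rounds of Step 4 strictly before $\tau$. Both monitored sums over these rounds have size at most $\rho T$. Therefore
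$$\gamma T\le R_\tau\le2D((d+1)L+1)+t\Delta(y,\theta)+\rho T.$$
This gives $t\Delta\ge\gamma T/2$. As $t\le T$ and $\Delta\le2D$, we obtain $\Delta\ge\gamma/2$ and $t\ge\gamma T/(4D)$.

Over the same rounds,
$$t\Phi(y,\theta)=\sum_u\langle x(y)-a_u,\theta\rangle+\sum_u(\alpha_u-\eta_u)+\sum_u(r_u-h(y)).$$
Outside an event of probability at most $T^{-1/2}$, all partial noise sums in Step 4 are at most $T^{3/4}$ in absolute value. Then $t|\Phi|\le2\rho T+\bar C+T^{3/4}$. ∎

### B.3 Proof of Lemma 3

The uniform density on $\Theta$ is at most a constant times the standard Gaussian density. It thus suffices to prove the bound with $\theta\sim N(0,I)$.

Write $\lambda_k$ for the second component of the type of stage $k$. For the analysis only, introduce extra observations
$$\tilde\theta_k=\theta+\frac{\zeta_k}{\lambda_k\sqrt{n_k}},$$
where the $\zeta_k\sim N(0,I)$ are independent of each other and of everything else.

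Let $\mathcal F_k$ be generated by both players' coins, the hint, the true rewards of stages $1,\dots,k$, and $\tilde\theta_1,\dots,\tilde\theta_k$. Define $\mathcal F_k^-$ in the same way but without $\tilde\theta_k$. The vector $\hat y_k$ is $\mathcal F_k^-$-measurable.

For each of the $j$ chosen stages, which have type $(\nu,\lambda)$, define
$$E_k=\Big\{(\hat y_k,\tilde\theta_k)\in U,\ \ |G(\hat y_k,\tilde\theta_k)|\le\frac1{28\sqrt{n_k}}\Big\}\in\mathcal F_k.$$

**Each $E_k$ is unlikely.** The actions in the stages are deterministic. Given $\mathcal F_k^-$, the parameter $\theta$ is therefore Gaussian with precision matrix
$$P_k=(1+n)I+\sum_{m\le k}V_m+\sum_{m<k}\lambda_m^2n_mI.$$
We have $\nu^\top V_k\nu=n_k$ and $V_m\preceq\lambda_m^2n_mI$. By (2),
$$\nu^\top P_k\nu\le2n_k+n_k+\tfrac12\sum_{m<k}n_{m+1}\le4n_k.$$

Condition further on $\zeta_k$ and on the projection of $\theta$ onto $\nu^\perp$. Then $\tilde\theta_k$ lies on a fixed line with direction $\nu$. Its coordinate on that line is Gaussian with variance $(\nu^\top P_k\nu)^{-1}\ge1/(4n_k)$.

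The values of this coordinate for which $(\hat y_k,\tilde\theta_k)\in U$ form an interval, on which $G$ increases at rate at least one by (3). So $E_k$ confines the coordinate to an interval of length at most $1/(14\sqrt{n_k})$. It follows that
$$\Pr(E_k\mid\mathcal F_{k-1})\le\frac1{14\sqrt{n_k}}\cdot\frac{2\sqrt{n_k}}{\sqrt{2\pi}}<\frac1{16}. \tag{6}$$

**A successful attacker needs most of the $E_k$.** Suppose $(y,\theta)\in U'$ and $|G(y,\theta)|\le s$. Consider a chosen stage that agrees with $y$ and has $|\zeta_k|\le b$. Then $\hat y_k-y=p\nu+q$ with $q\perp\nu$, where
$$|p|\le\frac b{\sqrt{n_k}},\qquad|q|\le\frac b{\lambda\sqrt{n_k}},\qquad|\tilde\theta_k-\theta|\le\frac b{\lambda\sqrt{n_k}}.$$
Since $n_k\ge4^{k-1}$, the point $(\hat y_k,\tilde\theta_k)$ lies in $U$ whenever $k>j_0$, where $j_0$ depends only on $b$ and the radius of $U$. For such $k$, integrating (3) along the segment between the two points gives
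$$|G(\hat y_k,\tilde\theta_k)|\le s+\frac{3\kappa b}{\sqrt{n_k}}\le\frac4{112\sqrt{n_k}}.$$
Thus $E_k$ occurs.

**Counting.** Among the chosen stages, let $X$ count those where $E_k$ occurs, and let $X'$ count those with $|\zeta_k|>b$. The event in the lemma implies
$$X+X'\ge7j/8-\ell-j_0.$$
By (6), $\mathbb E\,4^X\le(19/16)^j$. The same bound holds for $X'$ by independence. Cauchy–Schwarz gives $\mathbb E\,2^{X+X'}\le(19/16)^j\le2^{j/4}$. By Markov's inequality, the probability is at most $2^{j_0+\ell-5j/8}$. ∎

### B.4 Proof of Corollary 1

There is a unit vector $\nu\perp\nabla_yG(z)$ with $\langle\nabla_\theta G(z),\nu\rangle>0$. Rescale $G$ so that this inner product equals $2$, which only changes $A$. Choose $i$ large with $\nu_i$ close to $\nu$. By continuity, type $i$ exposes $G$ on a ball $U$ centered at $z$.

The type indices of the first $k$ stages sum to at most $2k$. By (2), $n_{k+1}\le64^kn$, and these stages use at most $d\,64^kn$ rounds.

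Put $w=\sqrt n\,(112s+\sqrt{d/L})$. We may assume $w<1$, and we set $k=\lfloor\log_8(1/w)\rfloor$. The first $k$ stages are then completed, and their sizes are at most $(112s)^{-2}$. At least $j=\lfloor k/2^i\rfloor$ of them have type $i$.

Lemma 3 with $\ell=i+\log_2(1/\delta)$ bounds the probability by a constant times $w^c$, where $c=1/(6\cdot2^i)$. ∎

### B.5 Proof of Lemma 4

Wherever $x$ is $C^1$, homogeneity gives $\nabla^2h(y)\,y=0$, and hence
$$\nabla_\theta\Phi=x(y),\qquad\nabla_y\Phi=\nabla^2h(y)\,\theta-x(y),\qquad\langle\nabla_\theta\Phi,y\rangle=h(y)=-\langle\nabla_y\Phi,y\rangle. \tag{7}$$
Since $h(y)>0$, an identity $\nabla_\theta\Phi=\sigma\nabla_y\Phi$ forces $\sigma=-1$ and $\nabla^2h(y)\theta=0$.

For round $\mathcal A$ this means $\theta\in\mathbb Ry$. Together with $\Phi=0$ it gives $\theta=y$, which is excluded from $Z$. This proves the round case.

In the tame case, we prove the statement for every definable subset $Z'\subset Z$ by induction on its dimension. The empty set is the base case.

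Partition $\mathbb R^d\setminus\{0\}$ into finitely many definable $C^2$ manifolds $Y$ on which $x$ is $C^2$. Then partition each $Z'\cap(Y\times\mathbb R^d)$ into finitely many definable $C^2$ manifolds $M$.

Call $z\in M$ *good* if some normal vector $(p,q)$ to $M$ at $z$ has $q\notin\mathbb Rp$, and *bad* otherwise. Every normal vector at $z$ is the gradient of a $C^1$ function that vanishes on $M$ near $z$. So the good points of $M$ form a set $W$ as required.

The bad points form a definable set. If it has empty interior in $M$, it has smaller dimension and the induction applies. It remains to show that a nonempty relatively open set $M_0\subset M$ of bad points produces a crease.

Fix $z=(y,\theta)\in M_0$. On the normal space at $z$, $p=0$ implies $q=0$. Thus $p\mapsto q$ is a linear map for which every nonzero vector is an eigenvector. So there is one scalar $\sigma$ with $q=\sigma p$ for all normal vectors.

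Extend $x|_Y$ locally to a $C^1$ map $\tilde x$. The function $\langle\tilde x(y),\theta-y\rangle$ vanishes on $M$, and its gradient in $\theta$ at $z$ is $x(y)\neq0$. Hence $\sigma\ne0$.

It follows that $(u,-u/\sigma)$ is tangent to $M$ at $z$ for every $u\in\mathbb R^d$. Since $M\subset Y\times\mathbb R^d$, the manifold $Y$ has dimension $d$ and is open. Therefore (7) applies, and $\sigma=-1$.

We have shown that every constant vector field $(u,u)$ is tangent to $M_0$ at all its points. Choose a closed ball around $z$ whose intersection with $M_0$ is compact. The integral curves of these fields from $z$ are straight lines, and they remain in $M_0$ until they leave the ball. Thus $(y+u,\theta+u)\in Z$ for all small $u$, that is,
$$\langle x(y+u),\theta-y\rangle=0.$$
Since $\theta-y\neq0$, the body is creased, which is a contradiction. ∎

### B.6 Proof of Theorem 1

Apply Corollary 1 at every point of each set $W$ from Lemma 4, and pass to countable subcovers. We obtain open sets $U'_r$, functions $G_r$ and constants $A_r,c_r$, for $r\ge1$, with
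$$Z\subset\bigcup_r\{z\in U'_r:G_r(z)=0\}.$$

Fix $p>0$, and choose $s_r>0$ with $A_r(2s_r)^{c_r}\le p2^{-r}$. The open sets $O_r=\{z\in U'_r:|G_r(z)|<s_r\}$ cover the compact set $Z_\gamma$. Select a finite subcover.

We have $\rho\to0$ and $\bar C/T\to0$. By Lemma 2 and the compactness fact, for large $T$ the event in (4) places $(y,\theta)$ in this finite union, except with probability $T^{-1/2}$.

For large $T$ we also have $L^{-1/2}\le s_r$ for every selected $r$. Corollary 1 then bounds the probability in (4) by $p+T^{-1/2}$, uniformly over attackers. Since $p$ is arbitrary, (4) follows. ∎

### B.7 Proof of Theorem 3

**Part 1.** Put $e=\bar C/T+\sqrt{\bar R/T}+L^{-1/2}$. By enlarging $A$, we may assume that $e$ is below any fixed constant. We have $T^{-1/4}\le e$, $L/T\le e^2$ and $\rho=O(e)$.

By Lemma 2, the event in question implies $\Delta\ge\gamma/2$ and $|\Phi|=O(e)$, except with probability $T^{-1/2}\le e^2$.

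By Lemma 4, Corollary 1 applies with $G=\Phi$ at every point of $Z_\gamma$. Finitely many of the resulting neighborhoods cover $Z_\gamma$, and for small $e$ their union contains $(y,\theta)$. Summing their bounds proves the claim.

**Part 2.** Fix $y_0$ with $h(y_0)=0.6$, and let $x_0=x(y_0)$. Choose $v_0\perp x_0$ with $h(y_0+v_0)=0.9$. Let $O$ be a small open ball around $y_0+v_0$ on which $h\in[0.88,1]$. The attacker sets
$$y_S=\frac{\langle x_0,S\rangle}{h(y_0)}\,y_0,\qquad v=S-y_S,\qquad\alpha_t=\langle a_t,v\rangle.$$
Then $v\perp x_0$. Given $S$, the learner sees an unattacked run with parameter $y=\theta-v=y_S+(\theta-S)$.

With probability at least $1-\delta$, we have $|\theta-S|\le\sqrt{d/(\delta n)}$. If $O$ and $c$ are small enough, both $y$ and $y_S$ are then close to $y_0$. In particular,
$$h(y)\in[0.5,0.62],\qquad x(y_S)=x_0,\qquad|x(y)-x_0|=O(n^{-1/2}),\qquad|v|=O(1).$$

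With conditional probability at least $1-\delta$, the learner raises no alarm and has regret at most $\bar R$ with respect to $y$. Using $\omega(e)=O(\sqrt e)$ and Cauchy–Schwarz,
$$C(T)=\sum_t|\langle a_t-x_0,v\rangle|=O\big(\sqrt{T\bar R}+T/\sqrt n\big).$$
For small $c$ this is at most $0.01\,T$, and (5) gives $R_T\ge T/4$. ∎

### B.8 Proof of Theorem 4

Assume statement 1. Lemma 1 and Theorem 1, applied with $\delta/4$, give statement 2 with the claimed $\bar R$.

For statement 3, replace the alarm by the following procedure, stopped at time $T$. Pull each standard basis vector $N=\lceil\sqrt{T(\bar C+1)}\rceil$ times, and let $\hat\theta$ be the vector of average rewards. Then play an action that is optimal for $\hat\theta$.

That action has gap at most $2D|\hat\theta-\theta|$. The expected regret of the procedure is therefore at most
$$2D\big(dN+T\bar C/N+T\sqrt{d/N}\big)=o(T).$$
By (4) and $R_\tau\le2DT$, we also have $\mathbb ER_\tau=o(T)$. Validity is unaffected, because the procedure never starts on the event of Lemma 1.

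Conversely, suppose $\mathcal A$ is creased and fix any $\bar R=o(T)$. Use the attack of Theorem 2, stopped before it would exceed its budget. Against any $(\delta,\bar R)$-valid learner and for large $T$, it causes $R_T\ge T/4$ without an alarm with probability at least $(1-\delta)\operatorname{vol}(O)/\operatorname{vol}(\Theta)$. So statements 2 and 3 both fail. ∎

### B.9 Proof of Theorem 5

We may assume $\varepsilon\le1/4$. Use the detection method with OFUL, $\delta=1/T$ and $L=\lfloor\sqrt T\rfloor$, so that $\rho=\tilde O(T^{-1/4})$. After an alarm, proceed as in B.8. We change only the stages and the counting conditions. Fix $\gamma>0$ for now.

**A small set of types.** By (7) and Lemma 4, the vectors $\nabla_y\Phi$ and $\nabla_\theta\Phi$ are linearly independent on $Z_\gamma$. Consider the plane they span at a point $z$. For every $z'$ near $z$, this plane contains a unit vector $\nu\perp\nabla_y\Phi(z')$ with $\langle\nabla_\theta\Phi(z'),\nu\rangle$ bounded below by a positive constant. By compactness, finitely many planes and one lower bound $c_0>0$ serve all of $Z_\gamma$.

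Put $G=4\Phi/c_0$, and fix $\Lambda$ with $|\nabla G|<\Lambda$ on $Z_\gamma$. Given $b\ge4\sqrt d$, let $\kappa=1/(112b)$ and $\lambda=\lceil\Lambda/\kappa\rceil$. Take a $\kappa/(2\Lambda)$-net of the unit circle in each plane, and pair each net point with $\lambda$.

This gives $m=O(b)$ types with $\lambda=O(b)$, where the implied constants do not depend on $b$. Every point of $Z_\gamma$ is the center of a ball on which one of these types exposes $G$.

**The modified test.** Run
$$j=\Big\lfloor\frac{\varepsilon\log T}{m\log(4\lambda^2)}\Big\rfloor$$
stages of each type. In Step 3, allow at most $j/8$ disagreements per type. All stage sizes are at most $T^\varepsilon$, and for large $T$ the stages take at most $dT^\varepsilon\le L$ rounds.

**False alarms.** Without an attack, a stage disagrees with $\theta$ with probability at most $e^{-b^2/4}$. So $\theta$ fails the counting conditions with probability at most $m2^je^{-b^2j/32}$.

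For fixed $b$ and large $T$, the product $b^2j$ is at least a constant times $\varepsilon(b/\log b)\log T$. A large fixed $b$ therefore makes the failure probability at most $1/T$ for large $T$.

The rest of B.1 is unchanged. With probability at least $1-4/T$, there is no alarm and the regret is $\tilde O(\sqrt T)$. This bounds the expected clean regret.

**Attacks.** By Lemma 2, the event $R_\tau\ge\gamma T$ implies $\Delta\ge\gamma/2$ and $|G|\le s=\tilde O(T^{-\varepsilon})$, except with probability $T^{-1/2}$. For large $T$, all stage sizes are below $(112s)^{-2}$. Applying Lemma 3 with $\ell=0$ to a finite cover of $Z_\gamma$ gives
$$\mathbb P(R_\tau\ge\gamma T)\le T^{-1/2}+O(2^{-j/2}),$$
which is at most $\gamma$ for large $T$.

All these bounds hold for $T\ge T_0(\gamma)$, uniformly over attackers, and the clean regret bound does not depend on $\gamma$. Let $\gamma=\gamma_T\to0$ slowly enough that $T\ge T_0(\gamma_T)$. Then $\mathbb ER_\tau=o(T)$, and the expected regret after an alarm is $o(T)$ by B.8. ∎
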